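# Monotone Rewritability over Finite Databases: From Conjunctive Queries to coNP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Kikot, Marti and Ostropolski-Nalewaja showed that a Boolean conjunctive query that is monotonically determined by Datalog views under frontier-guarded rules has a conjunctive rewriting. Their hypothesis ranges over all instances, including infinite ones. We determine what remains when it is assumed only for finite databases. There is always a rewriting in coNP, and this is optimal: for a fixed conjunctive query, fixed views given by unions of conjunctive queries, and three inclusion dependencies, every rewriting is coNP-hard. We give tight bounds for several restrictions of the views and rules. We also answer a question of the same authors: a Datalog query monotonically determined by frontier-guarded Datalog views under unary inclusion dependencies need not have a Datalog rewriting, even over finite databases.

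## 1 Introduction

A set of views **V** exposes a database I only through its view image **V**(I). A Boolean query Q is *monotonically determined* by **V** under rules Σ if, whenever I and I′ satisfy Σ and **V**(I) ⊆ **V**(I′), the truth of Q in I implies its truth in I′. A *rewriting* computes the answer to Q from the view image. One hopes that a simple determined query has a simple rewriting.

Benedikt, Kikot, Marti and Ostropolski-Nalewaja (2024), cited below as BKMO, confirm this hope. By their Theorem 15, a conjunctive query (CQ) monotonically determined by Datalog views under frontier-guarded rules has a CQ rewriting. For views given by unions of CQs (UCQs), rewritability goes back to Benedikt et al. (2016). In these results I and I′ range over all instances. For finite databases, the natural hypothesis is the weaker one in which both are finite. We call it *finite monotonic determinacy* (FMD).

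**Example 1.** Let Σ consist of E(x,y) → ∃z E(y,z), and let Q be ∃uvxy E(u,v) ∧ P(x,y) ∧ N(x,y). Take the views

- V₀ := ∃uv E(u,v),
- V₁(x,y) := (Q ∧ E(x,y)) ∨ (P(x,y) ∧ N(x,x)),
- V₂(w,x,y) := (Q ∧ ∃v E(w,v) ∧ E(x,y)) ∨ (N(w,x) ∧ D(y)) ∨ (P(w,y) ∧ D(x)).

A finite model I of Σ and Q has an E-cycle a₀, a₁, …, aₘ = a₀. Suppose **V**(I) ⊆ **V**(I′) and Q fails in I′. By V₀, the relations P and N are disjoint in I′. But V₁ forces N(a₀,a₀) and P(a₀,a₁), and V₂ propagates P(a₀,aᵢ) around the cycle. So FMD holds. If E is an infinite path, there is no contradiction: I′ can read P as the order of the path and N as its complement.

Without rules the two hypotheses agree (Benedikt et al. 2020). BKMO prove that they also agree for CQ queries and CQ views, if the rules are all linear or all frontier-one. They separate the hypotheses using a recursive query. Their undecidability theorems imply a separation for CQs as well, but give no bound on the cost of rewriting.

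Earlier hardness results concern other settings. Certain answers over UCQ views are coNP-hard (Abiteboul and Duschka 1998), but there the query need not be determined. Without rules, determinacy over UCQ views yields rewritings in NP and in coNP, and first-order queries can require all of NP ∩ coNP (Nash, Segoufin and Vianu 2010). This echoes the link between that class and interpolation in the finite (Gurevich 1984). Under monotonic determinacy, the examples without Datalog rewritings in Benedikt et al. (2020) have recursive queries. The example in BKMO has recursive views and unguarded rules, and has a Datalog rewriting over finite instances.

**Contributions.** Our main result is that *under FMD, rewriting a fixed CQ over fixed UCQ views and three inclusion dependencies can be coNP-hard*. A rewriting in coNP exists even for Datalog views and frontier-guarded rules. For CQ queries under FMD we also show the following.

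- With UCQ views and frontier-one rules, rewriting is, in the worst case, exactly as hard as separating disjoint NP pairs. Unconditionally, the single rule of Example 1 suffices to rule out fixpoint logic with counting.
- With CQ views and frontier-guarded rules, Datalog suffices, and rewriting can be PTIME-hard.
- With frontier-guarded Datalog views and frontier-guarded rules, FMD implies unrestricted monotonic determinacy, so CQ rewritings survive.

Our last result concerns Datalog queries. For frontier-guarded views and rules, BKMO obtain rewritings with greatest fixpoints (their Theorem 12) and ask whether Datalog suffices. It does not, even if the rewriting need only work on finite instances.

**Organization.** Section 2 fixes notation. Section 3 collects tools, and Section 4 derives the upper bounds from them. Section 5 gives the lower bounds, and Section 6 summarizes. All proofs not given in the body are in the appendix.

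## 2 Preliminaries

**Queries and rules.** An instance is a possibly infinite set of facts. The query Q is always Boolean. Queries, views and rules use neither constants nor equalities, and the answer variables of a UCQ view are distinct. An underscore stands for a fresh existentially quantified variable.

A *tuple-generating dependency* (TGD) has the form body → ∃ȳ head, with conjunctions of atoms on both sides. Its *frontier* is the set of variables common to the two sides. A TGD is

- *frontier-guarded* (an FGTGD) if some body atom contains the frontier;
- *frontier-one* (FR-1) if the frontier has at most one variable;
- *linear* if the body is one atom.

An *inclusion dependency* (ID) has one atom on each side, and neither atom repeats a variable. A *unary* ID (UID) is an FR-1 ID.

*Frontier-guarded Datalog* (FGDL) requires the head variables of each rule to occur together in an extensional body atom. As in BKMO, it includes Monadic Datalog and Boolean CQs. Every Datalog query is the union of its *CQ approximations*, obtained by unfolding its rules. Their treewidth is bounded in terms of the program.

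**Finite rewritings.** A triple (Q, **V**, Σ) *has FMD* if for all finite models I, I′ of Σ with **V**(I) ⊆ **V**(I′), I ⊨ Q implies I′ ⊨ Q. For a finite model I of Σ, we call **V**(I) a *yes-image* if I ⊨ Q and a *no-image* otherwise.

A *finite rewriting* is any Boolean function on finite view instances that is true on yes-images and false on no-images. It need not be monotone, and its values elsewhere are unconstrained.

A pair (L₁, L₀) of disjoint languages *reduces to* a triple if a polynomial-time map sends L₁ to yes-images and L₀ to no-images. It is a *disjoint NP pair* if both languages are in NP. It is *P-separable* if some set in PTIME contains L₁ and avoids L₀.

**Inverting views.** For a view instance J, the set Back_**V**(J) consists of the instances obtained by replacing each fact V(ā) with some CQ approximation of the definition of V. Here ā replaces the answer variables and fresh elements replace the others.

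## 3 Tools for the upper bounds

**Entailment over finite view instances.** We use three published results.

*Fact 1* (Bárány, ten Cate and Segoufin 2015). Every satisfiable sentence of the guarded negation fragment (GNFO) has a finite model. GNFO contains all conjunctions of Boolean CQs, negated Boolean CQs, and FGTGDs, also with disjunction and equality in heads.

In particular, if a finite instance D lies in a model of FGTGDs Σ that falsifies an FGDL query Q, then it lies in a finite such model. To see this, read the rules of Q as TGDs, negate the goal, and keep the elements of D apart with disjoint fresh unary predicates.

*Fact 2* (BKMO, Proposition 4). For FGTGDs Σ and an FGDL query Q there is an FGDL query Q_Σ that holds in a finite D exactly when every model of Σ containing D satisfies Q.

*Fact 3* (BKMO, Appendix B.4, in the proof of compactness of entailment). Let **V** be Datalog views and φ a Boolean FGDL query. There are views **V**⁻, each a finite union of CQ approximations of the corresponding view, such that for every finite J, φ holds throughout Back_**V**(J) if and only if it holds throughout Back_**V**⁻(J).

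**Lemma 1.** *Let Q be in FGDL, **V** in Datalog, and Σ a set of FGTGDs. Take **V**⁻ from Fact 3 with φ = Q_Σ. For finite J the following are equivalent.*

(a) *Some model I of Σ with J ⊆ **V**(I) falsifies Q.*

(b) *Some member of Back_**V**⁻(J) falsifies Q_Σ.*

(c) *Some finite model I of Σ with J ⊆ **V**⁻(I) falsifies Q.*

*Proof.* Under (a), some D in Back_**V**(J) maps homomorphically to I. So does its chase with Σ, which therefore falsifies Q. Thus D falsifies Q_Σ, and Fact 3 gives (b). Facts 2 and 1 lead from (b) to (c). Finally, (c) implies (a) because **V**⁻(I) ⊆ **V**(I). ∎

As in BKMO, we call J *entailing* when these conditions fail.

**Folding instances of bounded degree.** The next lemma is the coloured blocking technique (Gogacz and Marcinkowski 2013; Gogacz, Ibáñez-García and Murlak 2018), with a count of the classes. Appendix A.1 proves it in this form.

**Lemma 2** [Folding]. *Fix a schema and numbers d, r. There is a polynomial p with the following property. Let C be a countable instance whose Gaifman graph has degree at most d, with its elements coloured by m colours. Then C has a quotient C₀ with at most p(m) classes, each of one colour, such that whenever a conjunction of at most r atoms has a match in C₀, it has a match in C giving every variable the same colour.*

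## 4 Applying the tools: what survives in the finite

**Rewritings from certain answers.** The first two parts below follow quickly from Lemma 1. The third concerns the fully guarded case, for which BKMO show decidability in the finite without claiming that the two notions of determinacy agree.

**Theorem 1.** *Let (Q, **V**, Σ) have FMD, with Q in FGDL and Σ a set of FGTGDs.*

1. *If **V** is in Datalog, there is a finite rewriting in coNP.*
2. *If **V** consists of CQs, there is a finite rewriting in Datalog.*
3. *If **V** is in FGDL, monotonic determinacy holds over all instances. Hence, if Q is a CQ, it has a CQ rewriting by Theorem 15 of BKMO.*

*Proof.* (1) Every no-image satisfies condition (a) of Lemma 1. By FMD, no yes-image satisfies (c). So "J is entailing" is a finite rewriting. Its complement is condition (b), which is in NP.

(2) Now **V**⁻ = **V**, and Back_**V**(J) has one member. The inverse rules algorithm (Duschka, Genesereth and Levy 2000) gives a Datalog query over J that holds exactly when Q_Σ holds in that member.

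(3) Let I, I′ be an unrestricted counterexample. Each finite J ⊆ **V**(I) satisfies (a), hence (c). Failure of Q can be expressed by asserting its rules and negating its goal. First-order compactness thus gives a model I⁻ of Σ that falsifies Q and has **V**(I) ⊆ **V**⁻(I⁻).

Use primes for a second copy of the base schema, and take the conjunction of:

- Σ, a CQ approximation of Q true in I, and the rules of the view programs;
- for each view V, the rule that V(x̄) implies the primed definition of V⁻(x̄);
- Σ′, the rules of Q′, and the negated goal of Q′.

This sentence is in GNFO. It is satisfied by I together with a primed copy of I⁻, with intensional predicates interpreted as least fixpoints. So it has a finite model, with base parts I₁ and I₂. Both satisfy Σ, only I₁ satisfies Q, and **V**(I₁) ⊆ **V**⁻(I₂) ⊆ **V**(I₂). This contradicts FMD. ∎

**Rewritings from small models.** Under FR-1 rules the chase of a CQ has bounded degree. Folding it gives short certificates for yes-images as well (Appendix A.2).

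**Theorem 2.** *Let (Q, **V**, Σ) have FMD, with Q a CQ, **V** UCQ views and Σ a set of FR-1 TGDs. There is a disjoint NP pair (L₁, L₀) such that L₁ contains all yes-images and L₀ contains all no-images.*

## 5 Hardness in the finite

With rules of frontier two, or with recursive views, the coNP bound is attained.

**Theorem 3.** *There are a CQ Q, UCQ views **V**, and a set Σ of three IDs with at most two frontier variables each, such that (Q, **V**, Σ) has FMD and (3UNSAT, 3SAT) reduces to it. In particular, every finite rewriting is coNP-hard. The same holds with Datalog views and three UIDs.*

As in Example 1, each view fact imposes a propositional constraint on the instances that falsify Q. The rules generate hidden objects, each with a list of visible literals. The constraints say that any literal of a list can be flipped to give another list, and that every list falsifies a clause. In a finite instance, repeated flipping must reach a list of true literals, a contradiction.

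An unsatisfiable formula is represented by a base instance with exponentially many hidden objects and a view image of polynomial size. Benedikt et al. (2021) also use IDs to force large hidden structures, for an inference problem with no determinacy requirement. The proof is in Appendices B.1 and B.2.

Theorem 2 is already tight for the rule of Example 1. Recall that finite-variable infinitary counting logic C^ω_∞ω subsumes, on finite instances, Datalog, the logic PosLFP of BKMO, and least fixpoint logic with counting.

**Theorem 4.** *Let Σ = {E(x,y) → ∃z E(y,z)}.*

1. *Every disjoint NP pair reduces to some triple (Q, **V**, Σ) with FMD, where Q is a CQ and **V** consists of UCQs.*
2. *Some such triple has no finite rewriting in C^ω_∞ω.*

Here a witness for one language is a path through the view instance. A witness for the other is a solution to its constraints. See Appendix B.3.

**Corollary 1.** *All triples with FMD consisting of a CQ, UCQ views and FR-1 TGDs have polynomial-time finite rewritings if and only if all disjoint NP pairs are P-separable.*

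*Proof.* A separator for the pair of Theorem 2 is a finite rewriting. Conversely, compose a rewriting with the reduction of Theorem 4. ∎

For CQ views, linear rules and FR-1 rules each guarantee CQ rewritings, by BKMO. Their combination does not (Appendix B.4).

**Theorem 5.** *There is a triple with FMD, consisting of a CQ, CQ views, and FR-1 TGDs together with one linear TGD, for which every finite rewriting is PTIME-hard under logspace reductions. It has no first-order finite rewriting.*

Finally, we answer the question that BKMO raise after their Theorem 12.

**Theorem 6.** *There are a Datalog query Q, FGDL views **V** and two UIDs such that Q is monotonically determined over all instances but has no finite rewriting in Datalog.*

A monotone rewriting must recognize images of the infinite binary tree. A Datalog program could do so only through finite witnesses of bounded treewidth, and these cannot be locally free in the way some images are. See Appendix B.5.

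## 6 Conclusions

The table shows the worst case for rewriting a Boolean CQ under FMD. Under unrestricted monotonic determinacy, every entry would read "CQ". Entries marked † follow from Theorems 10 and 15 and Appendix C.3 of BKMO.

| Views \ Rules | FR-1 | Linear | FGTGD |
|---|---|---|---|
| CQ | CQ † | CQ † | Datalog, PTIME-complete (Thms. 1, 5) |
| FGDL | CQ (Thm. 1) | CQ (Thm. 1) | CQ (Thm. 1) |
| UCQ | disjoint NP pairs (Thms. 2, 4) | coNP-complete (Thms. 1, 3) | coNP-complete |
| Datalog | coNP-complete (Thms. 1, 3) | coNP-complete | coNP-complete |

Entailment of CQs is finitely controllable for all these rule classes, so the gap comes from their interaction with views. Our UCQ views have disconnected disjuncts, and we have not classified connected views.

## A Additional material for the upper bounds, Sections 3 and 4

### A.1 Proof of Lemma 2: folding

Refine the colouring so that distinct elements at distance at most r have different colours. This multiplies the number of colours by a constant. Write a ∼ⱼ b if the coloured, pointed balls of radius j around a and b are isomorphic. Let C₀ be the quotient by ∼ᵣ. Balls have bounded size, so there are polynomially many classes.

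Let g match at most r atoms in C₀. We treat each connected component separately, and nullary atoms lift trivially. Order the atoms of a component so that each after the first shares a variable with an earlier one. We build a match g′ in C of the first i atoms, keeping the invariant that g′(y) ∼_{r−i+1} a for every assigned variable y and every a in the class g(y).

For the first atom, take a fact of C that projects to its image under g.

For atom i > 1, take such a fact R(ā), and an assigned variable x of the atom, say at position j. There is an isomorphism from the ball of radius r−i+2 around aⱼ to the one around g′(x). It sends R(ā) to a fact R(b̄) with bⱼ = g′(x) and bₗ ∼_{r−i+1} aₗ for every l. We use R(b̄) as the image of the atom.

The chosen facts form a connected set of at most r facts. Two elements proposed for the same variable are therefore at distance at most r. They have the same refined colour, so they are equal. Thus g′ is well defined, and it preserves colours. ∎

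### A.2 Proof of Theorem 2: frontier-one rules and UCQ views

Chase the canonical database of Q, firing each rule at most once for each value of its frontier. The result C satisfies Σ and Q, and maps homomorphically to every model of both. An element occurs only in the initial database or head that introduced it, and in at most one further head per rule. So C has bounded degree. Let r bound the number of atoms in rule bodies and view disjuncts.

Let J = **V**(I) be a yes-image and h: C → I a homomorphism. Colour each element a by a pair. The first component is h(a) if h(a) occurs in J, and a dummy value otherwise. The second is the set of rules whose body holds in C with frontier value a. Lemma 2 gives a quotient C₀ with at most q(|J|) elements, for a fixed polynomial q.

The quotient satisfies Q. It also satisfies Σ. Indeed, a body match with frontier value [a] lifts to a match in C whose frontier value has the colour of a. So the body holds at a in C. The head then holds at a in C, and hence at [a] in C₀. Rules with empty frontier are handled likewise.

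Every fact of **V**(C₀) lifts to a fact of **V**(C) with the same colours, which h maps into J. So the first colour component is a homomorphism **V**(C₀) → J.

Let L₁ be the set of those J for which some model C₀ of Σ and Q, with at most q(|J|) elements, admits a homomorphism f: **V**(C₀) → J. Let L₀ be the set of non-entailing J. Both are in NP. They contain the yes-images and the no-images respectively.

Suppose J is in both. Take C₀ and f as above, and a finite I′ from Lemma 1(c). Let U be a finite nonempty set containing the elements of C₀. Let I″ consist of all facts R((a₁,u₁), …, (aₖ,uₖ)) with R(ā) ∈ I′ and all uᵢ ∈ U.

Then I″ satisfies Σ. It falsifies Q, since it maps to I′. The map u ↦ (f(u),u) embeds **V**(C₀) into **V**(I″). After renaming elements, C₀ and I″ contradict FMD. ∎

## B Additional material for the lower bounds, Section 5

### B.1 Coding finite unsatisfiability in views

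Let τ and ρ be disjoint schemas. A *specification* consists of TGDs Σ over τ, a Boolean CQ Init over τ, and finitely many *tests*

t: γₜ(x̄) ⇒ θₜ(x̄).

The *guard* γₜ is a CQ or Datalog query over τ. The formula θₜ is over ρ and has no quantifiers or equalities. When we display a test, variables absent from θₜ are existentially quantified in the guard.

A *ground test* is an expression t(ā). A ρ-instance B *passes* it if θₜ(ā) holds in B. A *scaffold* is a finite τ-instance M satisfying Σ and Init. We put Gr(M) = {t(ā) : M ⊨ γₜ(ā)}. The specification is *finitely unsatisfiable* if there are no scaffold M and ρ-instance B such that B passes all of Gr(M).

Fix distinct fresh elements c̄ = (c_R), one for each R in ρ. For a finite set K of ground tests, let K⁺ = {V₀} ∪ {Vₜ(c̄,ā) : t(ā) ∈ K}.

**Lemma 3** [Coding]. *For each finitely unsatisfiable specification there are a CQ Q and views **V** such that (Q, **V**, Σ) has FMD and, for every finite K:*

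(a) *if some B passes all of K, then K⁺ is a no-image;*

(b) *if K ⊇ Gr(M) for some scaffold M, then K⁺ is a yes-image.*

*The views are UCQs if all guards are CQs, and are in Datalog otherwise.*

*Proof.* The base schema extends τ by predicates Names, Pos, Neg, and Domₜ for each test t. Let ū = (u_R) be a tuple of variables indexed by ρ. Write ⟨R,ȳ⟩ for the tuple (u_R, ȳ, u_R, …, u_R), padded to a length independent of R.

Obtain θₜ⁺ from the negation normal form of θₜ by replacing positive literals R(ȳ) with Pos⟨R,ȳ⟩ and negative literals ¬R(ȳ) with Neg⟨R,ȳ⟩. Define

- Q := Init ∧ ∃ū Names(ū) ∧ ∃w̄ (Pos(w̄) ∧ Neg(w̄)),
- V₀ := Init ∧ ∃ū Names(ū),
- Vₜ(ū,x̄) := (Q ∧ Names(ū) ∧ γₜ(x̄)) ∨ (Q ∧ Domₜ(ū,x̄)) ∨ (Domₜ(ū,x̄) ∧ θₜ⁺(ū,x̄)).

Suppose I, I′ violate FMD. The τ-part M of I is a scaffold. Since V₀ holds in I′ and Q does not, Pos and Neg are disjoint in I′. Fix a value of ū with Names(ū) ∈ I, and put R(ā) in B exactly when Pos⟨R,ā⟩ ∈ I′.

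For each t(ā) in Gr(M), the fact Vₜ(ū,ā) holds in I, hence in I′. There it can hold only by its third disjunct. Disjointness of Pos and Neg shows that B passes t(ā). This contradicts finite unsatisfiability, so FMD holds.

For both (a) and (b), start with Names(c̄) and the facts Domₜ(c̄,ā) for t(ā) ∈ K.

For (a), add all τ-facts over one new element, which makes Σ and Init true. With ū = c̄, for every R and every tuple ā of elements of K, put ⟨R,ā⟩ in Pos if R(ā) ∈ B and in Neg otherwise. Distinct atoms have distinct codes, so Q fails. The view image is K⁺.

For (b), add M, and put one tuple in both Pos and Neg. Then Σ and Q hold. Since Gr(M) ⊆ K, the view image is again K⁺. ∎

### B.2 Proof of Theorem 3: coNP-hardness

**Scaffolds.** The schema τ has two predicates. Informally, Node(z,c,a₁,a₂,a₃) says that the list of z starts with c, and contains the literals a₁, a₂, a₃, which falsify a clause. Step(z,c,d,z′) says that d follows c in the list of z, and that z′ results from flipping c.

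Init asserts that there is a Node fact. The rules are

```
Node(z,c,a₁,a₂,a₃) → Step(z,c,_,_)
Step(z,c,d,z′)     → Step(z,d,_,_)
Step(z,c,d,z′)     → Node(z′,_,_,_,_)
```

**Tests.** The schema ρ has a unary predicate T and binary predicates Lt, Le and Eq. Let Cell(c) abbreviate `Step(_,c,_,_)`.

```
t1  Cell(c) ∧ Cell(d) ∧ Cell(e)
      ⇒ ¬Lt(c,c) ∧ (Lt(c,d) ∧ Lt(d,e) → Lt(c,e))
t2  Node(_,c,_,_,_) ∧ Node(_,c′,_,_,_)
      ⇒ Eq(c,c′)
t3  Step(_,c,d,_) ∧ Step(_,c′,d′,_)
      ⇒ Eq(c,c′) → Eq(d,d′)
t4  Step(z,p,_,z′) ∧ Step(z′,c′,_,_)
      ⇒ Eq(p,c′) → T(p) ∨ T(c′)
t5  Step(z,p,_,z′) ∧ Step(z,c,_,_) ∧ Step(z′,c′,_,_)
      ⇒ Eq(c,c′) ∧ T(c) → T(p) ∨ T(c′)
t6  Node(_,_,a₁,a₂,a₃)
      ⇒ ¬(T(a₁) ∧ T(a₂) ∧ T(a₃))
t7  Node(_,c,a₁,a₂,a₃)
      ⇒ ⋀ⱼ Le(c,aⱼ)
t8  Node(z,_,a₁,a₂,a₃) ∧ Step(z,c,d,_)
      ⇒ ⋀ⱼ [Le(c,aⱼ) ∧ T(c) ∧ ¬T(aⱼ) → Le(d,aⱼ) ∧ Lt(c,d)]
```

The variables z and z′ never occur on the right, so they are not arguments of ground tests.

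**Claim.** *This specification is finitely unsatisfiable.*

*Proof.* Suppose B passes Gr(M). Let Z be the set of first components of Node facts of M. It is finite and nonempty. For each z ∈ Z, fix a fact Node(z, c₁(z), ā(z)). By the rules we can also fix an infinite sequence of facts Step(z, cᵢ(z), cᵢ₊₁(z), sᵢ(z)), with every sᵢ(z) in Z.

By t2 and t3, Eq(cᵢ(z), cᵢ(z′)) holds for all z, z′ ∈ Z and all i.

Let m(z) be the least i for which T(cᵢ(z)) fails, or ∞ if there is none. Suppose m(z) = i is finite, and put p = cᵢ(z) and z′ = sᵢ(z). Then t5 gives T(cⱼ(z′)) for all j < i, and t4 gives T(cᵢ(z′)). So m(z′) > m(z). Since Z is finite, some z has m(z) = ∞.

By t6, T fails at some component a of ā(z). Test t7 gives Le(c₁(z), a). By induction, t8 gives Le(cᵢ(z), a) and Lt(cᵢ(z), cᵢ₊₁(z)) for every i. By t1 the elements cᵢ(z) are pairwise distinct, contradicting the finiteness of M. ∎

Lemma 3 now supplies a fixed triple with FMD.

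**The reduction.** Let F be a 3CNF over x₁, …, xₙ, with n ≥ 1. Our elements are the 2n literals and a symbol ⊤. The literals xᵢ and ¬xᵢ have *position* i, and ⊤ has position n+1.

For an assignment β, let B_β interpret Lt, Le and Eq as <, ≤ and = on positions. Let it interpret T as the set consisting of ⊤ and the literals true under β. Call a ground test over these elements *valid* if every B_β passes it.

Let K_F consist of all valid ground tests, together with t6(¬ℓ₁,¬ℓ₂,¬ℓ₃) for each clause ℓ₁ ∨ ℓ₂ ∨ ℓ₃ of F. A ground test mentions boundedly many variables of F, so K_F is computable in polynomial time.

**Correctness.** If β satisfies F, then B_β passes K_F, so K_F⁺ is a no-image.

Suppose F is unsatisfiable. For an assignment α and i ≤ n, let ℓᵢ(α) be the literal of position i true under α, and let αⁱ be α with xᵢ flipped. Put ℓₙ₊₁(α) = ⊤ and αⁿ⁺¹ = α. Write i⁺ for min(i+1, n+1). Let M contain, for every α,

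- Step(α, ℓᵢ(α), ℓ_{i⁺}(α), αⁱ) for 1 ≤ i ≤ n+1;
- Node(α, ℓ₁(α), a₁, a₂, a₃), where the aⱼ negate the literals of some clause falsified by α.

This is a scaffold. We check that Gr(M) ⊆ K_F. Its ground tests for t6 come from clauses of F. All the others are valid:

- For t1, t2, t3 and t7, this is immediate from the positions.
- For t4 and t5, write z = α, p = ℓᵢ(α) and z′ = αⁱ. In t4, Eq(p,c′) makes c′ the negation of p, or makes both equal to ⊤.
- In t5, Eq(c,c′) gives c = p if their position is i, and c = c′ otherwise.
- In t8, c = ℓᵢ(α) and aⱼ = ℓₘ(α) for the same α and some m ≤ n. The premise gives i ≤ m and c ≠ aⱼ, so i < m. Then d has position i+1 ≤ m, as required.

Hence K_F⁺ is a yes-image.

**UIDs and Datalog views.** Replace τ by predicates Root and Item, let Init assert a Root fact, and use the UIDs

```
Root(z,h,a₁,a₂,a₃) → Item(h,_,_,_)
Item(h,c,h′,z′)    → Item(h′,_,_,_)
Item(h,c,h′,z′)    → Root(z′,_,_,_,_)
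```

Keep the tests, with Node and Step now defined by

```
Own(z,h)           ← Root(z,h,_,_,_)
Own(z,h′)          ← Own(z,h), Item(h,_,h′,_)
Node(z,c,a₁,a₂,a₃) ← Root(z,h,a₁,a₂,a₃), Item(h,c,_,_)
Step(z,c,d,z′)     ← Own(z,h), Item(h,c,h′,z′), Item(h′,d,_,_)
```

In any new scaffold, the derived Node relation is nonempty, and the derived relations satisfy the three original IDs. So the Claim still applies.

The scaffold M above is derived from the new scaffold with facts Root(α, (α,1), a₁, a₂, a₃) and Item((α,i), ℓᵢ(α), (α,i⁺), αⁱ). The same reduction therefore works. ∎

### B.3 Proof of Theorem 4: a single unary inclusion dependency

Regard a 3CNF F as a structure on [n] = {1, …, n}, with a ternary relation C_b for each b ∈ {0,1}³. Here C_b(i,j,k) means that a clause of F forbids (xᵢ,xⱼ,xₖ) = b. Equip [n] with the standard <, Succ, Min and Max.

Fix any set 𝒰 in NP consisting of unsatisfiable formulas. We reduce (3SAT, 𝒰) to a triple with FMD.

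By Fagin's theorem, 𝒰 has an existential second-order definition. We may take it to be ∃S̄ ∀x̄ ψ, with ψ free of quantifiers and equalities. To obtain this standard form, name every subformula by a predicate. For ∃y P(x̄,y), add a predicate for "P(x̄,y′) holds for some y′ ≤ y". Universal axioms define it along Min and Succ, and read off its value at Max. Finally, express equality through <.

**The specification.** Let τ = {First, E} and Init = ∃xy First(x) ∧ E(x,y). The schema ρ consists of the C_b, the four order predicates, S̄, and a new unary T. Write T¹ for T and T⁰ for ¬T. There are five tests. In the last three, the guard says that each variable has an E-successor.

```
s1  First(x) ⇒ Min(x)
s2  E(x,y)   ⇒ Max(x) ∨ Succ(x,y)
s3  … ⇒ ¬(x<x) ∧ (x<y ∧ y<z → x<z) ∧ (Min(x) → ¬(y<x))
          ∧ (Succ(x,y) → x<y ∧ ¬(x<z ∧ z<y))
s4  … ⇒ ψ(x̄)
s5  … ⇒ ⋀_b ¬(C_b(x₁,x₂,x₃) ∧ T^{b₁}(x₁) ∧ T^{b₂}(x₂) ∧ T^{b₃}(x₃))
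```

Suppose B passes Gr(M), and follow an infinite E-walk a₁, a₂, … with First(a₁). If no aᵢ satisfies Max, then s2 and s3 make the aᵢ pairwise distinct, which is impossible in a scaffold.

So let n be least with Max(aₙ). By s1–s3, the elements a₁, …, aₙ are distinct and the four order predicates are standard on them. By s4, the relations C_b on these elements describe a formula in 𝒰. By s5, T satisfies that formula, a contradiction. The specification is thus finitely unsatisfiable, and Lemma 3 applies.

**The reduction.** Over the elements [n] × {0,1}, let K_F consist of:

- s1((1,b)) and s2((i,b), (min(i+1,n), b′)), for all i, b, b′;
- all ground tests for s3 and s4;
- s5((i,b₁), (j,b₂), (k,b₃)) whenever C_{b₁b₂b₃}(i,j,k) fails in F.

Suppose F ∈ 𝒰. Pull a witnessing expansion of F back along (i,b) ↦ i, and let T hold where b = 1. Since the tests contain no equalities, this instance passes K_F. So K_F⁺ is a no-image.

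Suppose α satisfies F. Let M be the E-path (1,α₁), …, (n,αₙ), with First at its start and a loop at its end. Then Gr(M) ⊆ K_F, so K_F⁺ is a yes-image.

**Part 1.** Given a disjoint NP pair (L₁, L₀), let w ↦ F_w reduce L₁ to 3SAT, padded so that F_w has at least |w| variables. The set 𝒰 = {F_w : w ∈ L₀} is in NP and consists of unsatisfiable formulas. Compose the two reductions.

**Part 2.** We use the parity argument of Cai, Fürer and Immerman (1992) and of Atserias, Bulatov and Dawar (2009). For a system Λ of equations xᵢ + xⱼ + xₗ = e over the two-element field, let F(Λ) forbid the four violating triples of each equation. Take 𝒰 = {F(Λ) : Λ is unsolvable}, which is in PTIME.

Solvability of such systems does not have bounded width (Feder and Vardi 1998). That is, for every k there are an unsolvable Λ and a nonempty family 𝓕 of partial assignments, each on at most k variables, such that:

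- 𝓕 is closed under restriction;
- each member satisfies every equation whose variables it covers;
- each member on fewer than k variables extends within 𝓕 to any further variable.

Let Λ₀ be Λ with all right-hand sides set to 0. Then K_{F(Λ₀)}⁺ is a yes-image and K_{F(Λ)}⁺ is a no-image.

For f ∈ 𝓕, consider the map that fixes c̄ and sends (i,b) to (i, b+f(i)) for i in the domain of f. It is a partial isomorphism between the two images. The facts for s1–s4 do not depend on second coordinates. The facts for s5 correspond because f satisfies the equations it covers.

In the bijective k-pebble game, Duplicator keeps some f ∈ 𝓕 whose domain is the set of pebbled variables. When a pebble is lifted, she restricts f. For each i she then chooses vᵢ with f ∪ {i ↦ vᵢ} ∈ 𝓕, and plays the bijection that fixes c̄ and sends (i,b) to (i, b+vᵢ).

This strategy wins, so the two images agree on all sentences of k-variable infinitary counting logic (Hella 1996). Since k was arbitrary, no finite rewriting lies in C^ω_∞ω. ∎

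### B.4 Proof of Theorem 5: CQ views

We borrow from the proof of Theorem 16 of BKMO a CQ view whose inverse creates a point for every pair of elements.

Write Pt(z,x,y) for X(x,z) ∧ Y(y,z). Write Ch(x,y) for `R(x,y,_) ∨ R(x,_,y)`; a rule using Ch stands for two TGDs. Let Q = ∃x Out(x) ∧ Good(x). The views are copies of Out and R, and S(x,y) := ∃z Pt(z,x,y). The rules are

```
r1  Out(x) ∧ Good(x) → ∃z H(z,x)
r2  H(z,x) → ∃y y′ R(x,y,y′) ∧ H(z,y) ∧ H(z,y′) ∧ Pt(z,x,x)
r3  Pt(z,x,y) ∧ Ch(x,y) → Path(z)
r4  Pt(z′,x,y) ∧ Path(z′) ∧ Ch(y,y′) ∧ Pt(z,x,y′) → Path(z)
r5  Pt(z,x,x) ∧ Path(z) → Good(x)
r6  R(x,y,y′) ∧ Good(y) ∧ Good(y′) → Good(x)
```

Rule r2 is linear, and the others are FR-1.

**Determinacy.** Let I, I′ be finite models with I ⊨ Q and **V**(I) ⊆ **V**(I′). By r1, I has facts Out(o) and H(z,o). Put A = {x : H(z,x) ∈ I}. By r2, each x ∈ A has a fact R(x,y,y′) with y, y′ ∈ A, and S contains A².

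These facts and Out(o) carry over to I′. There, r3–r5 show that every element of a Ch-cycle within A is Good. If o were not Good in I′, then r6 would give an infinite Ch-walk of elements of A that are not Good. That walk contains a cycle, a contradiction. So I′ ⊨ Q.

**Hardness.** Take a monotone circuit of fan-in two, with assigned inputs and output gate o. Let J contain Out(o), all facts S(g,g′) on gates, and:

- R(g,g₁,g₂) for g = g₁ ∧ g₂;
- R(g,g₁,g₁) and R(g,g₂,g₂) for g = g₁ ∨ g₂;
- R(g,g,g) for each true input g.

Form a base instance from the Out and R facts, together with Pt(z_{xy},x,y) for a fresh z_{xy} for each pair of gates.

If o is false, let Good hold of the true gates. Let Path(z_{xy}) hold when a nonempty Ch-path leads from x to y. The only cycles are the loops at true inputs, so all rules hold and Q fails.

If o is true, add a fresh z with H(z,g) and Pt(z,g,g) for every true gate g, and let Path and Good hold everywhere. Then all rules and Q hold.

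In both cases the view image is J. So the PTIME-complete monotone circuit value problem reduces in logspace to every finite rewriting.

For a fixed circuit, the inputs affect J only through the presence of the facts R(g,g,g). Take polynomial-size monotone circuits that compute parity from the input bits and their negations. A first-order finite rewriting would then put parity in AC⁰, contradicting Furst, Saxe and Sipser (1984). ∎

### B.5 Proof of Theorem 6: Datalog does not suffice for guarded views

The two UIDs are `G(x,y,z) → G(y,_,_)` and `G(x,y,z) → G(z,_,_)`. The query Q is

```
D(p,x) ← U(p), R(x,_,_)
D(p,x) ← E(p,p′), R(x,y,z), D(p′,y), D(p′,z)
Goal   ← D(x,x)
Goal   ← G(_,_,_)
```

The views are copies of E and U, the union V_R := R ∨ G, and a unary view W. The view W(x) holds if x is the first component of a G fact, or has a possibly empty E-path to U. All of these are in FGDL.

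**Determinacy.** Let I, I′ be arbitrary models with I ⊨ Q and **V**(I) ⊆ **V**(I′). If I′ has a G fact, it satisfies Q. Otherwise all R and G facts of I are R facts of I′, and a derivation of D(x,x) carries over from I to I′.

The remaining case is that I has a fact G(x,y,z). By the rules, x is the root of an image of the infinite binary R-tree in I′. Also W(x) holds in I′, so x has an E-path to U there. Induction along this path derives D(x,x).

**A finite witness of small width.** Suppose a Datalog query P is a finite rewriting. Choose k ≥ 1 so that its CQ approximations have tree decompositions with bags of size at most k. Put N = 4k² + 2k.

Let A = {0,1}ᴺ × ℤ_{N+1}. For a ∈ A and a bit b, obtain a·b by shifting b into the word and incrementing the counter. From any a, distinct bit strings of length at most N lead to distinct elements.

The finite instance I = {G(a, a·0, a·1) : a ∈ A} satisfies the rules and Q. So some approximation J₀ of P maps homomorphically to **V**(I). It has only V_R and W facts.

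Let X₀ be the set of elements of J₀. Let Xᵢ₊₁ consist of those x having a fact V_R(x,y,z) with y, z ∈ Xᵢ. These sets decrease.

Suppose Xₙ is empty for some n ≥ 1. Copy V_R into R, and give each W element its own E-path of length n, through fresh elements, to a U element. The resulting instance satisfies the rules. In it, D(p,x) with p at distance i from U implies x ∈ Xᵢ₊₁, so Q fails. But its view image contains J₀ and hence satisfies P, a contradiction.

The sets Xᵢ therefore stabilize at a nonempty set. On it, choose functions f₀, f₁ with V_R(x, f₀(x), f₁(x)) ∈ J₀, and pass to a minimal nonempty subset X closed under both. The digraph of f₀ and f₁ on X has three properties:

1. It is strongly connected, by minimality.
2. From any vertex, distinct bit strings of length at most N lead to distinct vertices, because their images in A are distinct. In particular |X| ≥ 2ᴺ.
3. Its underlying graph has a rooted tree decomposition with bags of size at most k and at most two children per node.

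**These properties are incompatible.** For a node t, let Yₜ be the set of vertices that occur in the subtree of t but not in its bag. This set is empty at leaves. At the root it has size at least 2ᴺ − k ≥ 2k².

Choose a lowest t with |Yₜ| ≥ 2k², and write Y = Yₜ. Each child of t contributes fewer than 2k² + k vertices to Y, so |Y| < N. Every neighbour of Y outside Y lies in the bag of t.

From any y ∈ Y, unfold along f₀ and f₁, stopping on reaching the bag. By property 2 and |Y| < N, every branch stops within N steps. The result is a full binary tree whose nodes are distinct vertices. It has at most k leaves, and therefore at most k − 1 inner nodes.

By property 1, every vertex of Y is reachable from the bag. Consider the last entry into Y along such a path. It shows that the vertex is an inner node of a tree unfolded from a successor of a bag element. There are at most 2k such successors. Hence |Y| ≤ 2k(k−1) < 2k², a contradiction. ∎
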